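\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1.2in]{geometry}
\usepackage{dsfont}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{A short proof of correct coverage for quantiles of heterogeneous data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Einmahl and He derived confidence intervals for quantiles of grouped, heterogeneous data from a studentized central limit theorem. We give a short, elementary proof of that theorem. The contribution of each group to the variance estimator is a $1$-Lipschitz function of a binomial count, and this controls both the sampling error and the effect of estimating the quantile. No empirical process theory and no binomial moments beyond the second are needed. The proof yields a finite-sample error bound, and it covers a range of small variances that the theorem allows but the original argument does not reach.
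\end{abstract}

\section{Introduction}
A confidence interval for a quantile can be found by counting the observations below a threshold, provided that the variance of the count is known or can be estimated. For an i.i.d.\ sample from a continuous distribution this variance is known at the true quantile. For heterogeneous data it is unknown and may be far smaller; see Chapter~25 of \cite{SW1986}. We study the latter case. For each $n\ge2$, let $X_1,\ldots,X_n$ be independent real random variables with distribution functions $F_{n,1},\ldots,F_{n,n}$, and suppose throughout that
\begin{equation*}
\bar F_n=n^{-1}\sum_{i=1}^nF_{n,i}
\end{equation*}
is continuous. The parameter of interest is $\bar Q_n(\tau)=\inf\{x:\bar F_n(x)\ge\tau\}$, where $\tau\in(0,1)$. \cite{EH2026} estimate the unknown variance from replicated observations.

\begin{assumption}\label{ass:groups}
For each $n\ge 2$, the set $\{1,\ldots,n\}$ is divided into disjoint groups $\mathcal I_{n,1},\ldots,\mathcal I_{n,g}$ of sizes $m_1,\ldots,m_g\ge2$, and observations in the same group are identically distributed.
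\end{assumption}
\noindent
Both $g$ and the $m_j$ may depend on $n$ in any way. If the groups are viewed as strata, the resulting interval is of the type introduced for sample surveys by \cite{W1952}; see \cite{FF1991} for large-sample theory in that setting.

The main result of \cite{EH2026} is a studentized central limit theorem, Theorem~\ref{thm:clt} below, and theirs is the only earlier proof known to us. The difficulty lies in the ratio consistency of the variance estimator, which they compare with an oracle version evaluated at the true quantile. They bound the difference by combining a uniform rate for the empirical distribution function, taken from \cite{B1981}, with a bound on the local oscillation of the oracle. They then compute the variance of the oracle from the first four binomial moments.

We keep the oracle and replace these three steps by two applications of one Lipschitz inequality. A version of this inequality already appears in the proof of their Lemma~2, where it is used over a deterministic window of quantile levels. Our first observation is that no window is needed: the number of data points between the sample quantile and the true quantile is, up to rounding, the absolute deviation from its mean of the very count whose variance is being estimated. This relation between counts and order statistics is classical and underlies, for instance, the representation of \cite{B1966}. Our second observation is that the same inequality gives their variance bound for the oracle in one line, by the familiar independent-copy argument, which is the one-variable case of the inequality of \cite{ES1981}.

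Section~\ref{sec:main} states the results, and Section~\ref{sec:example} gives an example in the range not reached by the original argument. Section~\ref{sec:proofs} contains the proofs, which rely on no result of \cite{EH2026}.

\section{Main Results}\label{sec:main}
Write
\begin{equation*}
\widehat F(x)=n^{-1}\sum_{i=1}^n\mathds 1\{X_i\le x\},\qquad
\widehat Q(u)=\inf\{x\in\mathbb R:\widehat F(x)\ge u\},
\end{equation*}
so that $\widehat Q(u)=-\infty$ for $u\le0$ and $\widehat Q(u)=\infty$ for $u>1$. The count $n\widehat F(\bar Q_n(\tau))$ has mean $n\tau$ and variance $nV_n(\tau)$, where
\begin{equation*}
V_n(\tau)=n^{-1}\sum_{i=1}^nF_{n,i}\bigl(\bar Q_n(\tau)\bigr)\bigl[1-F_{n,i}\bigl(\bar Q_n(\tau)\bigr)\bigr].
\end{equation*}
For the limit theorem the variance of the count has to diverge, however slowly.

\begin{assumption}\label{ass:var}
$nV_n(\tau)\to\infty$ as $n\to\infty$.
\end{assumption}

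The estimator of \cite{EH2026} can be written as
\begin{equation*}
\widehat V(\tau)=n^{-1}\sum_{j=1}^gh_j(\widehat M_j),
\end{equation*}
where
\begin{equation*}
h_j(k)=\frac{k(m_j-k)}{m_j-1},\qquad
\widehat M_j=\sum_{i\in\mathcal I_{n,j}}\mathds 1\{X_i\le\widehat Q(\tau)\}.
\end{equation*}
We prove the following finite-sample form of their Proposition~1, in which $\|Y\|_2=(EY^2)^{1/2}$.

\begin{proposition}\label{prop:bound}
If Assumption~\ref{ass:groups} holds, then for all $n\ge2$ and $\tau\in(0,1)$,
\begin{equation*}
\bigl\|n\widehat V(\tau)-nV_n(\tau)\bigr\|_2\le2\bigl(nV_n(\tau)\bigr)^{1/2}+1.
\end{equation*}
If Assumption~\ref{ass:var} holds as well, then $\widehat V(\tau)/V_n(\tau)\to1$ in mean square, and hence in probability.
\end{proposition}

Their theorem follows at once. The statistic in it may be given any value on the event $\{\widehat V(\tau)=0\}$, whose probability tends to zero by Proposition~\ref{prop:bound}.

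\begin{theorem}[\citealp{EH2026}]\label{thm:clt}
Let $\tau\in(0,1)$. If Assumptions~\ref{ass:groups} and~\ref{ass:var} hold, then
\begin{equation*}
T_n=\left(\frac n{\widehat V(\tau)}\right)^{1/2}\bigl(\widehat F(\bar Q_n(\tau))-\tau\bigr)\xrightarrow{d}\mathcal N(0,1).
\end{equation*}
\end{theorem}

To pass to their confidence interval, fix $\alpha\in(0,1)$, let $z$ be the $(1-\alpha/2)$-quantile of $\mathcal N(0,1)$, and put $\widehat c=z(\widehat V(\tau)/n)^{1/2}$. We have $\widehat Q(u)\le x$ if and only if $u\le\widehat F(x)$, and almost surely no observation equals $\bar Q_n(\tau)$. Therefore
\begin{equation*}
P\bigl(\widehat Q(\tau-\widehat c\,)<\bar Q_n(\tau)<\widehat Q(\tau+\widehat c\,)\bigr)
=P\bigl(-z\le T_n<z,\ \widehat V(\tau)>0\bigr)\to1-\alpha.
\end{equation*}
The proofs never use that $\tau$ is fixed, so these conclusions also hold for levels $\tau_n\in(0,1)$ with $nV_n(\tau_n)\to\infty$.

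\section{Example}\label{sec:example}
The window used by \cite{EH2026} has width of order $n^{-1/2}$, and so their bound for the relative error due to estimating the quantile has order $1/(n^{1/2}V_n(\tau))$. As written, their proof of ratio consistency thus requires $n^{1/2}V_n(\tau)\to\infty$. The following design shows that this does not follow from Assumptions~\ref{ass:groups} and~\ref{ass:var}.

Take $g=\lfloor n/2\rfloor$ groups of size two, adding a third member to the first group if $n$ is odd. Let the observations in group $j$ be uniform on $(j,j+r_n)$, where $r_n\to\infty$ and $r_n=o(n^{1/2})$. Fix $\tau\in(0,1)$. Since $\bar F_n(1+r_n)\to0$ and $\bar F_n(g)\to1$, the quantile $q=\bar Q_n(\tau)$ lies in $(1+r_n,g)$ for large $n$, and then
\begin{equation*}
nV_n(\tau)=2\sum_{q-r_n<j<q}\frac{q-j}{r_n}\left(1-\frac{q-j}{r_n}\right)
\sim2r_n\int_0^1u(1-u)\,du=\frac{r_n}3.
\end{equation*}
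Both assumptions hold, whereas $n^{1/2}V_n(\tau)\to0$.

\section{Proofs}\label{sec:proofs}
Put $q=\bar Q_n(\tau)$ and $s=(nV_n(\tau))^{1/2}$, and define
\begin{equation*}
M_j=\sum_{i\in\mathcal I_{n,j}}\mathds 1\{X_i\le q\},\qquad
S=\sum_{j=1}^gM_j,\qquad
W=\sum_{j=1}^gh_j(M_j).
\end{equation*}
Thus $W/n$ is the oracle estimator. The $M_j$ are independent and binomial, with parameters $m_j$ and $p_j=F_{n,i}(q)$, $i\in\mathcal I_{n,j}$. Moreover, $ES=n\tau$ and $\var(S)=\sum_j\var(M_j)=s^2$.

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Distinct $k,l\in\{0,\ldots,m_j\}$ satisfy $1\le k+l\le2m_j-1$. Hence, for all $k,l$ in this set,
\begin{equation}\label{eq:lip}
|h_j(k)-h_j(l)|=|k-l|\,\frac{|m_j-k-l|}{m_j-1}\le|k-l|.
\end{equation}

We first compare $n\widehat V(\tau)$ with $W$. Each $F_{n,i}$ is continuous because $\bar F_n$ is, so almost surely there are no ties and $\sum_j\widehat M_j=\lceil n\tau\rceil$. The differences $\widehat M_j-M_j$ are all nonnegative if $\widehat Q(\tau)\ge q$, and all nonpositive otherwise. By \eqref{eq:lip}, almost surely,
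\begin{equation*}
|n\widehat V(\tau)-W|\le\sum_{j=1}^g|\widehat M_j-M_j|=\bigl|\lceil n\tau\rceil-S\bigr|\le|S-n\tau|+1,
\end{equation*}
and so $\|n\widehat V(\tau)-W\|_2\le s+1$.

Next we compare $W$ with $s^2$. The product $M_j(m_j-M_j)$ counts the ordered pairs $(i,i')$ in group $j$ with $X_i\le q<X_{i'}$, so its mean is $m_j(m_j-1)p_j(1-p_j)$. That is, $Eh_j(M_j)=\var(M_j)$. If $M_j'$ is an independent copy of $M_j$, then by \eqref{eq:lip} again,
\begin{equation*}
\var\bigl(h_j(M_j)\bigr)=\tfrac12E\bigl(h_j(M_j)-h_j(M_j')\bigr)^2\le\tfrac12E(M_j-M_j')^2=\var(M_j).
\end{equation*}
Summing over the independent groups gives $EW=s^2$ and $\var(W)\le s^2$, and so $\|W-s^2\|_2\le s$.

The triangle inequality now yields $\|n\widehat V(\tau)-s^2\|_2\le2s+1$. Division by $s^2\to\infty$ gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Lindeberg's theorem \citep[Theorem~27.2]{B1995}, the row sums of a triangular array converge in distribution to $\mathcal N(0,1)$ if the entries of row $n$ are independent, are centred, have variances adding up to one, and are bounded in absolute value by a constant $\epsilon_n\to0$. The variables $(\mathds 1\{X_i\le q\}-F_{n,i}(q))/s$ meet these conditions with $\epsilon_n=1/s$, and their sum is $(S-n\tau)/s$. Since
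\begin{equation*}
T_n=\frac{S-n\tau}{s}\left(\frac{V_n(\tau)}{\widehat V(\tau)}\right)^{1/2}
\end{equation*}
when $\widehat V(\tau)>0$, Proposition~\ref{prop:bound} and Slutsky's lemma complete the proof.
\end{proof}

\end{document}
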